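\documentclass{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\ub}{\underline b}
\DeclareMathOperator{\Sym}{Sym}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}
\title{A gain threshold for PID tracking and contraction of nonlinear stochastic systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider PID control of second-order non-affine stochastic systems with $n$ inputs. The drift is Lipschitz in the state and strongly monotone in the input, and the diffusion is Lipschitz in both. First, we prove the mean-square tracking estimate of Zhao and Yuan on a strictly larger set of diagonal gains, and show that the closed loop is also exponentially contracting in mean square. For positive scalar gains, this set is described by one explicit frequency inequality. Next, for such gains and $n\ge3$, we prove that the inequality is necessary and sufficient for contraction uniformly over the uncertainty class, when no common upper bound on the input Jacobian is prescribed. Finally, for $n\ge5$, we prove that a uniform tracking estimate alone already implies the inequality with the Lipschitz constants of the noise divided by $\sqrt2$. Without noise, the inequality reduces to the recently found exact deterministic condition.
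\end{abstract}

\section{Introduction}
Feedback for an uncertain plant has to be designed from a few bounds on that plant. For the proportional-integral-derivative (PID) controller, the design is a choice of three gains. The first question is therefore which gains work for every plant that obeys the bounds.

Explicit sufficient conditions were obtained by Zhao and Guo for affine second-order systems \cite{ZG17} and for non-affine multi-input systems \cite{ZG22}, and were carried over to stochastic regulation in \cite{ZZG}. Zhao and Yuan \cite[Theorem 1]{ZY} then treated time-varying references and disturbances; see also \cite{ZY24}. On an explicit set of diagonal gains, they bounded the mean-square tracking error in terms of the rates of change of these signals and the noise intensity along the reference. Qu and Zhao \cite{QZ} gave sufficient conditions for every relative degree, and input-dependent noise was studied for PD control in \cite{ZZ}.

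For deterministic regulation, exact gain regions are now known. Scalar plants and plants with symmetry assumptions are treated in \cite{XZ,ZZG26}. The closest result to ours is due to Zhao \cite{Z26}. For scalar gains and at least two inputs, he proved that uniform exponential regulation of the non-affine class is equivalent both to a frequency inequality and to the existence of a common quadratic Lyapunov function. Necessity there comes from linear plants that oscillate at one critical frequency. A Brownian perturbation spreads such an oscillation over all frequencies, so that argument does not identify the cost of noise. The stochastic PID conditions of \cite{ZZG,ZY,QZ} are only sufficient.

This paper makes three contributions.
\begin{itemize}
\item We prove the tracking estimate of \cite{ZY} on a strictly larger set of diagonal gains, together with mean-square contraction in the sense of \cite{PTS}. The diffusion may depend on the input. If the reference has a bounded second derivative, no upper bound on the input Jacobian is needed (Theorem \ref{th1}).
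\item For positive scalar gains and $n\ge3$, we show that our set is exactly the set of gains giving contraction uniformly over the class (Theorem \ref{th2}).
\item For positive scalar gains and $n\ge5$, we show that the set is optimal for the uniform tracking estimate alone, up to a factor $\sqrt2$ in the noise constants (Theorem \ref{th3}).
\end{itemize}
In the last two results, the class has no common upper bound on the input Jacobian. The sufficiency proof develops the quadratic method of \cite{ZG22,ZY,Z26}. The main new ingredients are two nonlinear plants that convert the energy of the noise into an oscillation at a single frequency.

Section 2 formulates the problem, Section 3 states the results, and Section 4 proves them. Section 5 lists what remains open. Auxiliary proofs are in the Appendix.

\section{Problem Formulation}
\subsection{Notations}
We write $|\cdot|$ for the Euclidean norm, $x\cdot y$ for the real inner product, $\|\cdot\|$ for the operator norm and $|h|_\infty=\sup_{t\ge0}|h(t)|$. Also $\Sym A=(A+A^\top)/2$. We identify $\C$ with $\R^2$. The drift of an It\^o process $W$ is denoted by $\mathcal LW$. Primes label blocks of coordinates and never denote derivatives.

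\subsection{The control systems}
The plant is
\begin{equation}\label{sys}
\dd x_1=x_2\,\dd t,\qquad
\dd x_2=[f(x_1,x_2,u)+d(t)]\,\dd t+g(x_1,x_2,u)\,\dd B_t,
\end{equation}
where $x_1,x_2,u\in\R^n$, $f,g\in C^1(\R^{3n},\R^n)$, and $B$ is a standard scalar Brownian motion. For a reference $r(t)$, the controller is
\begin{equation}\label{pid}
u=K_i\eta+K_pe+K_d\dot e,\qquad \dot\eta=e=r-x_1 .
\end{equation}
The closed-loop state is $X=(\eta,x_1,x_2)$, and its initial value is deterministic. The gain matrices are always diagonal and positive definite. A \emph{channel} is a triple $(k_i,k_p,k_d)$ of corresponding diagonal entries. The gains are \emph{scalar} if all channels equal one triple $k\in(0,\infty)^3$.

\subsection{Assumptions}
Fix $L_1,L_2,\ub>0$ and $N=(N_1,N_2,N_3)\in[0,\infty)^3$.

\medskip\noindent\textbf{Assumption 1.} On $\R^{3n}$,
\[
\Big\|\frac{\partial f}{\partial x_j}\Big\|\le L_j,\quad
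\Big\|\frac{\partial g}{\partial x_j}\Big\|\le N_j\quad(j=1,2),\qquad
\Big\|\frac{\partial g}{\partial u}\Big\|\le N_3,\qquad
\Sym\frac{\partial f}{\partial u}\ge\ub I_n .
\]
The last bound makes $u\mapsto f(x_1,x_2,u)$ a diffeomorphism of $\R^n$ \cite[Proposition 4.1]{ZG22}. We may thus define $u_r(t)$ by $f(r,\dot r,u_r)+d=0$, and we put $u^*=u_r(0)$.

\medskip\noindent\textbf{Assumption 2.} $r,d\in C^1$ and $|\dot r|_\infty+|\dot d|_\infty<\infty$.

\medskip\noindent\textbf{Assumption 3.} $G:=|g(r,\dot r,u_r)|_\infty<\infty$.

\medskip\noindent\textbf{Assumption 4.} One of the following holds, and $M$ is defined accordingly.
\begin{itemize}
\item[(a)] $\|\partial f/\partial u\|\le\bar b$ for some $\bar b<\infty$. Then $M:=|\dot r|_\infty+|\dot d|_\infty+G$.
\item[(b)] $r\in C^2$ and $|\ddot r|_\infty<\infty$. Then $M:=|\dot r|_\infty+|\ddot r|_\infty+|\dot d|_\infty+G$.
\end{itemize}

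\begin{remark}
The setting of \cite[Theorem 1]{ZY} is case (a) with $N_3=0$ and $\partial f/\partial u$ symmetric.
\end{remark}

\section{The main results}
\subsection{PID Parameter Design}
For $a\in[0,\infty)^3$, let
\[
Q(a)=a_3(L_1a_1+L_2a_2)+\tfrac12\|K_d\|(N_1a_1+N_2a_2+N_3a_3)^2 .
\]

\noindent\textbf{Stability Region.} We call the gains \emph{admissible} if there are $\beta>0$ and $p_1,p_2\ge0$ such that
\begin{equation}\label{R1}
Q(a)\le p_1a_1^2+p_2a_2^2+(\ub-\beta)a_3^2\qquad\text{for all }a\in[0,\infty)^3,
\end{equation}
and every channel satisfies
\begin{equation}\label{R2}
h:=\beta k_d^2-k_p-p_2>0,\qquad
\beta(k_p^2-2k_ik_d)-p_1+2k_i\sqrt{\beta h}>0 .
\end{equation}

For scalar gains, the auxiliary parameters can be eliminated. Let $K(s)=k_i/s+k_p+k_ds$, and define
\begin{equation}\label{Phi}
\begin{split}
\Phi(\omega)&=\frac{k_p\omega^2}{|K(\ii\omega)|^2}+\frac{L_1+L_2\omega}{|K(\ii\omega)|}
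+\frac{k_d}{2}\Big(\frac{N_1+N_2\omega}{|K(\ii\omega)|}+N_3\Big)^2,\\
b_*(k,N)&=\sup_{\omega>0}\Phi(\omega).
\end{split}
\end{equation}

\begin{proposition}\label{prop}
(i) The supremum in \eqref{Phi} is attained. Scalar gains $k$ are admissible if and only if
\begin{equation}\label{freq}
\ub>b_*(k,N).
\end{equation}
(ii) Let $N_3=0$ and $\bar k=(L_1+L_2)(\|K_p\|+\|K_d\|)/\ub$. Diagonal gains are admissible if
\begin{equation}\label{old}
\begin{split}
\lambda_{\min}(K_p^2-2K_iK_d)&>\bar k+N_1^2\|K_d\|/\ub,\\
\lambda_{\min}(K_d^2-K_p/\ub)&>\bar k+N_2^2\|K_d\|/\ub .
\end{split}
\end{equation}
\end{proposition}

The proof is given in the Appendix.

\begin{remark}\label{compare}
Let $N_3=0$. The region of \cite{ZY} is defined by \eqref{old} and the further condition $\lambda_{\min}(K_i)>\lambda_{\max}(K_i)/\sqrt2$, so it is contained in ours. Applied to the present class, the explicit condition of \cite{QZ} reads
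\[
\min\{\ub k_i^2,\ \ub(k_p^2-2k_ik_d),\ \ub k_d^2-k_p\}>\kappa,
\]
where $\kappa=(k_i+k_p+k_d)(L_1^2+L_2^2)^{1/2}+k_d(N_1^2+N_2^2)$. It also implies \eqref{freq}, because it gives
\[
\ub|K(\ii\omega)|^2-k_p\omega^2>\kappa(\omega^{-2}+1+\omega^2)\ge Q(1,\omega,|K(\ii\omega)|).
\]
Both inclusions are strict. The earlier conditions exclude every triple with $k_p^2\le2k_ik_d$. In contrast, $b_*(\rho k,N)=b_*(k,N)/\rho$ for $\rho>0$, so every positive triple has admissible multiples. For example, let $L_1=L_2=N_1=N_2=\ub=1$. For $k=(1,1,1)$ we have $|K(\ii\omega)|^2\ge\max\{1,3\omega^2/4\}$, and hence $b_*<6$. Thus $(6,6,6)$ is admissible.
\end{remark}

\begin{remark}
For $N=0$, condition \eqref{freq} is the frequency inequality of \cite[Proposition 2]{Z26}. In that case, Proposition \ref{prop}(i) is a form of the coincidence of regions proved in \cite[Theorem 2]{Z26}.
\end{remark}

\subsection{Bounded tracking error and contraction}
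\begin{theorem}\label{th1}
Let $n\ge1$, let Assumptions 1--4 hold, and let the gains be admissible. Then \eqref{sys}--\eqref{pid} has a unique global solution from every initial state. There are $c_1,c_2,\lambda>0$ with the following properties.

(i) If $\eta(0)=0$, then for all $t\ge0$,
\begin{equation}\label{track}
\E\big(|e(t)|+|\dot e(t)|\big)^2\le c_1\big(|e(0)|+|\dot e(0)|+|u^*|\big)^2\ee^{-\lambda t}+c_2M^2 .
\end{equation}
If $r$ and $d$ are also bounded, then $\sup_{t\ge0}\E(|x_1|+|x_2|+|u|)^2<\infty$.

(ii) Any two solutions driven by the same $r$, $d$ and $B$ satisfy
\begin{equation}\label{contr}
\E|X(t)-\tilde X(t)|^2\le c_1|X(0)-\tilde X(0)|^2\ee^{-\lambda t},\qquad t\ge0 .
\end{equation}

The constants depend only on the gains and on $L_1,L_2,N,\ub$, except that $c_2$ may depend on $\bar b$ in case (a). For scalar gains they are independent of $n$.
\end{theorem}

Part (i) is the conclusion of \cite[Theorem 1]{ZY}, for more plants and more gains. Part (ii) says that the response forgets its initial state exponentially fast, even when the tracking error does not tend to zero.

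\subsection{Exactness of the region for contraction}
\begin{theorem}\label{th2}
Let $n\ge3$ and let the gains be scalar. The following are equivalent.
\begin{itemize}
\item[(i)] $\ub>b_*(k,N)$.
\item[(ii)] There are $c_1,\lambda>0$ such that \eqref{contr} holds for all $f,g,r,d$ satisfying Assumptions 1--4 and all initial states.
\end{itemize}
Moreover, if $\ub<b_*(k,N)$, there is a single system satisfying Assumptions 1--4 for which \eqref{contr} fails for every $c_1,\lambda>0$. It has smooth $f$ and $g$, a bounded symmetric $\partial f/\partial u$, a ramp reference and $d=0$.
\end{theorem}

When $N_3=0$, this system satisfies all the assumptions that \cite{ZY} places on the plant and the signals.

\subsection{Sharpness of the region for tracking}
One may ask how much larger the region can be if only \eqref{track} is required.

\begin{theorem}\label{th3}
Let $n\ge5$ and let the gains be scalar. Suppose that for $r=d=0$ and $\eta(0)=0$, estimate \eqref{track} holds with the same $c_1,\lambda>0$ for all initial plant states and all plants satisfying Assumption 1 and $g(0,0,u^*)=0$. Then
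\[
\ub>b_*(k,N/\sqrt2).
\]
\end{theorem}

\begin{remark}
Let $n\ge5$, and let $\Omega_{\rm tr}$ be the set of positive scalar gains for which \eqref{track} holds with common constants under Assumptions 1--3 and 4(b). Theorems \ref{th1} and \ref{th3} give
\[
\{k:\ub>b_*(k,N)\}\subseteq\Omega_{\rm tr}\subseteq\{k:\ub>b_*(k,N/\sqrt2)\}.
\]
The two thresholds differ by a factor of at most $2$. In particular, if $N_3=0$ and $k\in\Omega_{\rm tr}$, then $2k$ is admissible. The plants used for Theorem \ref{th3} have input Jacobians that need not be symmetric and have no common upper bound. Neither Theorem \ref{th2} nor Theorem \ref{th3} asserts necessity when $\bar b$ is fixed in advance.
\end{remark}

\section{Proofs of the main results}
We use three lemmas, which are proved in the Appendix. For $Y=(y_0,y_1,y_2)\in\R^{3n}$, put $\bar y=K_iy_0+K_py_1+K_dy_2$.

\begin{lemma}\label{lem1}
For admissible gains, there are a positive definite quadratic form $V(Y)$ and $\gamma_0>0$ such that $\nabla_{y_2}V=\bar y$ and
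\begin{equation}\label{lyap}
y_1\cdot\nabla_{y_0}V+y_2\cdot\nabla_{y_1}V-\beta|\bar y|^2+p_1|y_1|^2+p_2|y_2|^2\le-\gamma_0|Y|^2 .
\end{equation}
\end{lemma}

The second lemma concerns It\^o processes with deterministic initial value and
\begin{equation}\label{Y}
\begin{split}
\dd y_0&=(y_1+\Delta_0)\,\dd t,\qquad \dd y_1=(y_2+\Delta_1)\,\dd t,\\
\dd y_2&=(A_1y_1+A_2y_2-\theta\bar y+\Delta_2)\,\dd t+(C_1y_1+C_2y_2-C_3\bar y+\Delta_3)\,\dd B_t .
\end{split}
\end{equation}
The coefficients are progressively measurable, $|\Delta_j|\le\Delta$ for a constant $\Delta$, and
\begin{equation}\label{bounds}
\|A_j\|\le L_j,\qquad\|C_j\|\le N_j,\qquad\Sym\theta\ge\ub I_n .
\end{equation}
In our applications, these matrices are averages of the Jacobians of $f$ and $g$ along a segment, so \eqref{bounds} follows from Assumption 1.

\begin{lemma}\label{lem2}
There are $c,\lambda>0$, depending only on the gains and on $L_1,L_2,N,\ub$, with the following properties. For scalar gains they are independent of $n$.

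(i) If the gains are admissible and \eqref{Y} holds up to the explosion time of $Y$, then $Y$ does not explode and $\E|Y(t)|^2\le c|Y(0)|^2\ee^{-\lambda t}+c\Delta^2$.

(ii) For any scalar gains, if $Y(0)=0$ and \eqref{Y} holds with the stated bounds up to a stopping time $\tau$, then $\E|Y(t\wedge\tau)|^2\le c\,\ee^{ct}\Delta^2$.
\end{lemma}

The third lemma says that transverse noise in a narrow wedge produces an almost deterministic force along its axis. The drift in \eqref{wedge} is the usual penalty approximation of reflection; see \cite{Men}.

\begin{lemma}\label{lem3}
Fix $T>0$, $\sigma\ge0$ and $\delta\in(0,1)$, and put $R=2+\delta$ and $\mu=\sigma^2/(2R)$. Let $\pi_0$ be the nearest-point projection onto $\mathcal W=\{v\in\R^2:|v_2|\le\varepsilon v_1\}$. Let
\begin{equation}\label{wedge}
\dd v=-\Lambda(v-\pi_0v)\,\dd t+(-\mu\,\dd t,\ \sigma\,\dd B_t),\qquad v(0)=(R,0),
\end{equation}
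and $\tau=\inf\{t:|v(t)-v(0)|=\delta\}$. Then $\varepsilon,\Lambda>0$ can be chosen so that $\mathbf P(\tau>T)\ge1/2$.
\end{lemma}

\medskip\noindent\textbf{Proof of Theorem \ref{th1}.}
The closed-loop coefficients are continuous in $t$ and locally Lipschitz in $X$, locally uniformly in $t$. Hence there is a unique solution up to an explosion time.

\emph{Step 1: a comparison trajectory.} In case (b), let $q=r$. In case (a), let $\dot q=r-q$ with $q(0)=r(0)$. Then $\frac{\dd}{\dd t}(r-q)=\dot r-(r-q)$, so
\[
|r-q|=|\dot q|\le|\dot r|_\infty,\qquad|\dot r-\dot q|=|\ddot q|\le2|\dot r|_\infty .
\]
In both cases $q\in C^2$. Define $u_q$ by $f(q,\dot q,u_q)+d=0$. The implicit function theorem and Assumption 1 give $u_q\in C^1$ and
\[
\ub|\dot u_q|\le L_1|\dot q|+L_2|\ddot q|+|\dot d|,\qquad
\ub|u_q-u_r|\le L_1|q-r|+L_2|\dot q-\dot r| .
\]

\emph{Step 2: tracking.} Put
\[
y_0=\eta-K_i^{-1}u_q,\quad y_1=q-x_1,\quad y_2=\dot q-x_2,\quad
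\rho=K_p(r-q)+K_d(\dot r-\dot q).
\]
Then $u-u_q=\bar y+\rho$. Average the Jacobians along the segment from $(q,\dot q,u_q)$ to $(x_1,x_2,u)$. This gives \eqref{Y} with
\[
\Delta_0=r-q-K_i^{-1}\dot u_q,\quad\Delta_1=0,\quad
\Delta_2=\ddot q-\theta\rho,\quad\Delta_3=-C_3\rho-g(q,\dot q,u_q).
\]
In case (a) we have $\|\theta\|\le\bar b$, and in case (b) we have $\rho=0$. By Step 1, every $|\Delta_j|$ is therefore at most a constant times $M$. Lemma \ref{lem2}(i) excludes explosion and bounds $\E|Y(t)|^2$.

Step 1 also gives $|e|+|\dot e|+|u-u_r|\le C(|Y|+M)$ and, when $\eta(0)=0$,
\[
|Y(0)|\le C(|e(0)|+|\dot e(0)|+|u^*|+M),
\]
with $C$ independent of $\bar b$. This proves \eqref{track} and bounds $\E|u-u_r|^2$ uniformly in time. If $r$ and $d$ are bounded, so is $u_r$, because $\ub|u_r|\le|f(r,\dot r,0)+d|$. Part (i) follows.

\emph{Step 3: contraction.} For two solutions, take $Y=(\eta-\tilde\eta,\ \tilde x_1-x_1,\ \tilde x_2-x_2)$. Then $\bar y=u-\tilde u$, and \eqref{Y} holds with $\Delta=0$. Lemma \ref{lem2}(i) gives \eqref{contr}. \hfill$\square$

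\medskip\noindent\textbf{Common notation for Theorems \ref{th2} and \ref{th3}.}
Let the gains be scalar. We use the coordinates $U=(\eta,e,u)$, in which $\dot e$ is the linear function $w=w(U)=(u-k_i\eta-k_pe)/k_d$. If $\ddot r=0$ and $d=0$, the closed loop is
\begin{equation}\label{U}
\dd\eta=e\,\dd t,\qquad\dd e=w\,\dd t,\qquad
\dd u=(k_ie+k_pw-k_df)\,\dd t-k_dg\,\dd B_t,
\end{equation}
with $f$ and $g$ evaluated at $(r-e,\dot r-w,u)$.

Let $s=\alpha+\ii\nu$ with $\alpha\ge0$ and $\nu>0$. Write $K=K(s)$, which has positive real part. Define
\begin{gather*}
\zeta_1=\frac K{|K|},\qquad\zeta_2=\zeta_1\frac{|s|}{s},\qquad
\vartheta=-\frac{s^2}{K}+\frac{L_1+L_2|s|}{|K|},\\
\sigma=k_d\Big(\frac{N_1+N_2|s|}{|K|}+N_3\Big),\qquad
b(s)=\re\vartheta+\frac{\sigma^2}{2k_d}.
\end{gather*}
Then $b(\ii\nu)=\Phi(\nu)$. On $\C^3$, introduce the complex-linear functions
\begin{align*}
\ell_1(U)&=k_ie+k_pw+k_d(L_1\zeta_1e+L_2\zeta_2w),\\
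\ell_2(U)&=k_d(N_1\zeta_1e+N_2\zeta_2w+N_3u).
\end{align*}
Since $k_i+k_ps=sK-k_ds^2$, the vector $U_s=(1/(sK),\,1/K,\,1)$ satisfies
\begin{equation}\label{mode}
w(U_s)=s/K,\qquad\ell_1(U_s)=s+k_d\vartheta,\qquad\ell_2(U_s)=\sigma .
\end{equation}
It suffices to build each counterexample in the least stated dimension. Further coordinates can be added with $f_j=\ub u_j$, $g_j=0$ and zero data.

\medskip\noindent\textbf{Proof of Theorem \ref{th2}.}
Proposition \ref{prop} and Theorem \ref{th1} show that (i) implies (ii). Assume now that $\ub\le b_*(k,N)$, and let $\nu$ maximize $\Phi$. If equality holds, take $\alpha=0$. Otherwise take $\alpha>0$ so small that $b(s)>\ub$. In both cases $b(s)\ge\ub$.

The plant below damps the input strongly in the direction normal to a rotating line in $\C$. A third coordinate makes the angle of this line follow the Brownian increments. The noise then turns the input together with the line, and the It\^o correction increases its amplitude. The parameters $\delta\in(0,1)$, $\Gamma\ge\ub+1$, $\Lambda>0$ and $\varepsilon>0$ will be chosen in this order.

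\emph{Step 1: the plant.} Take a smooth function $\chi$ on $\C$ that equals $1$ for $|v|\le2$ and $0$ for $|v|\ge3$. Take a smooth convex function $\psi$ on $\R$ that vanishes on $(-\infty,1]$ and has slope $1$ on $[2,\infty)$. Set
\[
\Psi_1(\phi,v)=\tfrac12\Lambda\chi(v)\big(\im(\ee^{-\ii\phi}v)\big)^2+\Lambda_1\psi(|v|^2).
\]
The first term is convex in $v$ on $|v|\le2$ and has bounded Hessian. The second is convex, with Hessian $2\Lambda_1I_2$ on $|v|\ge2$. Fix $\Lambda_1$ so large that $\Psi_1$ is convex in $v$ for all $\phi$.

Let $\Psi(\phi,v)=\varepsilon^2\Psi_1(\phi,v/\varepsilon)$. This function is convex in $v$, has bounded second derivatives, and equals $\frac12\Lambda(\im(\ee^{-\ii\phi}v))^2$ for $|v|\le\varepsilon$. Its second derivatives that involve $\phi$ tend to zero uniformly as $\varepsilon\to0$.

Write vectors in $\R^3=\C\times\R$ as $x=(x',x'')$. Take $r(t)=(0,t)$, $d=0$ and
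\begin{align*}
f&=\big((1-\delta)L_1\zeta_1x_1'+L_2\zeta_2x_2'+(b(s)+\delta)u',\ \Gamma u''\big)
+\nabla_u\big[\Psi(\nu x_1''+\sigma u'',u')\big],\\
g&=\big(\ii(N_1\zeta_1x_1'+N_2\zeta_2x_2'-N_3u'),\ -1/k_d\big).
\end{align*}
The matrix $\partial f/\partial u$ is symmetric and bounded. As $\varepsilon\to0$,
\[
\partial f/\partial u\ge(\ub+\delta-o(1))I_3,\qquad
\|\partial f/\partial x_1\|\le(1-\delta)L_1+o(1).
\]
The other bounds in Assumption 1 are immediate. Thus, for any $\delta,\Gamma,\Lambda$, Assumptions 1--4 hold when $\varepsilon$ is small, with $u_r=0$ and $G=1/k_d$.

\emph{Step 2: linearization.} Consider the solution of \eqref{U} that starts at zero. Its $\C$-components stay zero, and $\xi:=u''$ satisfies
\[
\dd\xi=(k_ie''+k_pw''-k_d\Gamma\xi)\,\dd t+\dd B_t .
\]
Along this solution, the first argument of $\Psi$ is $\phi=\nu(t-e'')+\sigma\xi$. Write $\dd\phi=\Omega\,\dd t+\sigma\,\dd B_t$.

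For an SDE with smooth, globally Lipschitz coefficients, the solution is almost surely differentiable in its initial value, and the derivative solves the linearized SDE \cite[Chapter V, Theorem 39]{Pro}. Differentiate in the direction $U_s$ of the $\C$-components. The remaining components of the derivative vanish, since $\partial_\phi\Psi=O(|u'|^2)$. From now on, $U=(\eta,e,u)\in\C^3$ denotes this derivative. It satisfies $U(0)=U_s$, $\dd\eta=e\,\dd t$, $\dd e=w\,\dd t$ and
\begin{equation}\label{var}
\begin{split}
\dd u=\big[\ell_1(U)&-k_db(s)u-k_d\delta(u+L_1\zeta_1e)\\
&-k_d\Lambda\,\ii\ee^{\ii\phi}\im(\ee^{-\ii\phi}u)\big]\dd t+\ii\,\ell_2(U)\,\dd B_t .
\end{split}
\end{equation}
This equation does not involve $\varepsilon$.

\emph{Step 3: a rotating frame.} Below, $C$ and the constants in $O(\cdot)$ are deterministic and independent of $t,\delta,\Gamma,\Lambda$. Let $\tau=\inf\{t:|\xi(t)|=\delta\}$. The process $\eta''$ solves the stable equation $k_d\ddot\eta''+k_p\dot\eta''+k_i\eta''=\xi$ with zero initial data. Hence, for $t\le\tau$,
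\[
|e''|+|w''|\le C\delta,\qquad|\phi-\nu t|\le C\delta,\qquad|\Omega|\le C\Gamma .
\]
Define $Z=(z_0,z_1,z_2)\in\C^2\times\R$ and $y\in\R$ by
\[
z_0=\ee^{-\ii\nu t}\eta,\qquad z_1=\ee^{-\ii\nu t}e,\qquad v:=\ee^{-\ii\phi}u=z_2+\ii y .
\]
Then $|U|^2=|Z|^2+y^2$. For $t\le\tau$, both $\ee^{-\ii\nu t}U$ and $\tilde U:=\ee^{-\ii\phi}U$ equal $Z+O(\delta|U|+|y|)$. It\^o's formula gives
\begin{align*}
\dd v={}&\big[\ell_1(\tilde U)+\sigma\ell_2(\tilde U)-(k_db(s)+\tfrac12\sigma^2+\ii\Omega)v-\ii k_d\Lambda y+O(\delta|U|)\big]\dd t\\
&+\ii\big[\ell_2(\tilde U)-\sigma v\big]\dd B_t .
\end{align*}
The term with $\Lambda$ is purely imaginary. Taking real parts, we obtain for $t\le\tau$
\begin{equation}\label{Z}
\dd Z=\big[F_1Z+O(\delta|U|+\Gamma|y|)\big]\dd t+\big[F_2Z+O(\delta|U|+|y|)\big]\dd B_t .
\end{equation}
Here $F_1,F_2$ are the real-linear maps on $\C^2\times\R=\R^5$ given by
\[
F_1Z=\begin{pmatrix}z_1-\ii\nu z_0\\ w(Z)-\ii\nu z_1\\ \re(\ell_1(Z)+\sigma\ell_2(Z))-(k_db(s)+\frac12\sigma^2)z_2\end{pmatrix},\quad
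F_2Z=\begin{pmatrix}0\\0\\-\im\ell_2(Z)\end{pmatrix}.
\]
They do not depend on $\delta,\Gamma,\Lambda$. By \eqref{mode} and the definition of $b(s)$,
\begin{equation}\label{eig}
F_1U_s=\alpha U_s,\qquad F_2U_s=0 .
\end{equation}
Directly from \eqref{var}, we also have
\begin{equation}\label{norm}
\dd|U|^2=\big[-2k_d\Lambda y^2+O(|U|^2)\big]\dd t+O(|U|^2)\,\dd B_t .
\end{equation}

\emph{Step 4: growth.} We use an indefinite test function, as in Chetaev's instability method. Take any $\gamma<2\alpha$ that is not one of the finitely many eigenvalues of the map $P\mapsto F_1^\top P+PF_1+F_2^\top PF_2$ on symmetric matrices. Let $P$ be the symmetric solution of
\[
F_1^\top P+PF_1+F_2^\top PF_2-\gamma P=I_5 .
\]
By \eqref{eig}, $(2\alpha-\gamma)U_s^\top PU_s=|U_s|^2$, so $U_s^\top PU_s>0$. Set
\[
W=Z^\top PZ-\delta|U|^2-\|P\|\delta^{-4}\xi^4|U|^2 .
\]
Let $t<\tau$, so that $|\xi|<1$, and allow $C$ to depend on $\gamma$ and $P$. Equations \eqref{Z} and \eqref{norm} and the equation for $\xi$ give
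\begin{align*}
(\mathcal L-\gamma)(Z^\top PZ)&\ge(1-C\delta)|U|^2-C\Gamma|y||U|,\\
-(\mathcal L-\gamma)|U|^2&\ge2k_d\Lambda y^2-C|U|^2,\\
-(\mathcal L-\gamma)(\xi^4|U|^2)&\ge(4k_d\Gamma\xi^4-C\xi^2)|U|^2\ge-C\Gamma^{-1}|U|^2 .
\end{align*}
In the last line, the covariation term is $O(|\xi|^3|U|^2)$ and is included in $C\xi^2|U|^2$. Therefore
\[
(\mathcal L-\gamma)W\ge\Big(1-C\delta-\frac C{\delta^4\Gamma}\Big)|U|^2-C\Gamma|y||U|+2k_d\Lambda\delta y^2 .
\]
Choose $\delta$ so that $C\delta\le1/4$ and $W(0)=U_s^\top PU_s-\delta|U_s|^2>0$. Next choose $\Gamma$ so that $C/(\delta^4\Gamma)\le1/4$, and then $\Lambda$ so that $4k_d\Lambda\delta\ge C^2\Gamma^2$. With these choices, $(\mathcal L-\gamma)W\ge0$ before $\tau$.

The linear equation for $U$ has bounded coefficients, so all its moments are locally bounded in time. Hence $\ee^{-\gamma(t\wedge\tau)}W(t\wedge\tau)$ is a submartingale. We have $W(\tau)\le0$ on $\{\tau<\infty\}$, and $W\le\|P\||U|^2$ always. Consequently,
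\begin{equation}\label{grow}
\E|U(t)|^2\ge\ee^{\gamma t}W(0)/\|P\|,\qquad t\ge0 .
\end{equation}

\emph{Step 5: conclusion.} If this system satisfied \eqref{contr}, Fatou's lemma applied to the difference quotients would give $\E|U(t)|^2\le\mathrm{const}\cdot\ee^{-\lambda t}$. If $\ub<b_*$, choose $\gamma\in(0,2\alpha)$. Then \eqref{grow} rules out every $\lambda>0$ for one fixed system. If $\ub=b_*$ and $\lambda>0$ is given, choose $\gamma\in(-\lambda,0)$. Thus (ii) fails in both cases. \hfill$\square$

\begin{remark}
Equation \eqref{var} is itself a closed loop of the form \eqref{Y}--\eqref{bounds}, with $n=2$ and $\Delta=0$. So for scalar gains and $n\ge2$, condition \eqref{freq} is also necessary and sufficient for uniform mean-square exponential stability of linear plants with adapted coefficients obeying \eqref{bounds}. For such gains and dimensions, no stability argument that uses only the pointwise bounds \eqref{bounds} can give a larger region.
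\end{remark}

\medskip\noindent\textbf{Proof of Theorem \ref{th3}.}
Suppose that $\ub\le b_*(k,N/\sqrt2)$. Let $\nu$ be a frequency at which this threshold is attained. Use the common notation with $s=\ii\nu$ and the full vector $N$. Then
\begin{equation}\label{half}
\re\vartheta+\sigma^2/(4k_d)\ge\ub .
\end{equation}
Fix $T>0$ and $\delta\in(0,1)$, and take $\varepsilon,\Lambda,v,\tau$ from Lemma \ref{lem3}.

\emph{Step 1: the plant.} Write vectors in $\R^5=\C\times\R^3$ as $x=(x',x'')$. Define $m:\C\to\R^3$ by $m(z)=(|z|,z)/\sqrt2$. This map is $1$-Lipschitz and positively homogeneous. For unit vectors $z,\zeta$, it satisfies $m(z)\cdot m(\zeta)=(1+z\cdot\zeta)/2$. Let $\pi$ be the projection onto the closed convex set
\[
\mathcal C=\{u:\ |u''\cdot m(\zeta)|\le\varepsilon(1+\delta+u'\cdot\zeta)\text{ for all }|\zeta|=1\},
\]
which contains $0$. Put
\begin{align*}
f_0&=\Big(L_1\zeta_1x_1'+L_2\zeta_2x_2'+\Big(\vartheta+\frac{\sigma^2}{4k_d}\Big)u',\ \ub u''\Big)+\frac\Lambda{k_d}(u-\pi u),\\
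g_0&=\big(0,\ -m(N_3u'-N_1\zeta_1x_1'-N_2\zeta_2x_2')\big).
\end{align*}
The map $u\mapsto u-\pi u$ is monotone and $1$-Lipschitz. By \eqref{half}, $f_0$ is therefore strongly monotone in $u$ with constant $\ub$. Both maps are globally Lipschitz, vanish at $0$, and have the partial Lipschitz constants required in Assumption 1.

Mollify $f_0$ and $g_0$ at a sufficiently small scale and subtract the resulting values at $0$. This gives smooth $f,g$ that satisfy Assumption 1, vanish at $0$, and obey $|f-f_0|+|g-g_0|\le\delta$ everywhere.

\emph{Step 2: a rotating wedge.} Let $z_t=\ee^{\ii\nu t}$, and define an affine isometry from $\R^2$ into $\R^5$ by
\[
J_tv=\big((v_1-1-\delta)z_t,\ v_2m(z_t)\big).
\]
We claim that
\begin{equation}\label{proj}
\pi J_tv=J_t\pi_0v\qquad\text{whenever }|v-(R,0)|\le\delta .
\end{equation}
Let $p=\pi_0v$. Since $(R,0)\in\mathcal W$, we have $|p-(R,0)|\le\delta$, so $p_1\le2+2\delta$. The condition $J_tp\in\mathcal C$ reads
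\[
|p_2|(1+a)/2\le\varepsilon\big(1+\delta+(p_1-1-\delta)a\big),\qquad a=z_t\cdot\zeta\in[-1,1].
\]
Both sides are affine in $a$. The inequality holds at $a=1$ because $p\in\mathcal W$, and at $a=-1$ because $p_1\le2+2\delta$. Hence $J_tp\in\mathcal C$.

The single constraint $\zeta=z_t$ defines the larger set
\[
\{u:(1+\delta+u'\cdot z_t,\ u''\cdot m(z_t))\in\mathcal W\}\supseteq\mathcal C .
\]
The point of this set nearest to $J_tv$ is $J_tp$. Since that point lies in $\mathcal C$, \eqref{proj} follows.

\emph{Step 3: an approximate oscillation.} Define $\hat U=(\hat\eta,\hat e,\hat u)$ by
\[
\hat\eta=(z_t/(\ii\nu K),0),\qquad\hat e=(z_t/K,0),\qquad\hat u=J_tv(t).
\]
In this step $t\le\tau$, and the constants in $O(\delta)$ are independent of $T,\varepsilon,\Lambda$. We have $\hat U=(z_tU_s,0)+O(\delta)$, where the first block lists the $\C$-components. Thus the first two equations of \eqref{U} hold for $\hat U$ with residuals $O(\delta)$. By \eqref{wedge} and \eqref{proj},
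\[
\dd\hat u=\big[-\Lambda(\hat u-\pi\hat u)+((\ii\nu-\mu)z_t,0)+O(\delta)\big]\dd t+(0,\sigma m(z_t))\,\dd B_t .
\]
By \eqref{mode}, the drift and diffusion of the last equation of \eqref{U}, evaluated at $\hat U$ with $r=0$, are
\[
-\Lambda(\hat u-\pi\hat u)+\big((\ii\nu-\tfrac14\sigma^2)z_t,0\big)+O(\delta)
\quad\text{and}\quad(0,\sigma m(z_t))+O(\delta).
\]
The terms with $\Lambda$ agree exactly, and $\mu=\sigma^2/4+O(\delta)$. So $\hat U$ satisfies all of \eqref{U} up to time $\tau$, with drift and diffusion residuals $O(\delta)$.

\emph{Step 4: conclusion.} Let $U$ be the exact solution with $U(0)=\hat U(0)=(U_s,0)$. In the coordinates $(\eta,e,w)$, the difference $U-\hat U$ satisfies \eqref{Y} up to $\tau$, with $\Delta=O(\delta)$. Lemma \ref{lem2}(ii) gives
\[
\E|(e-\hat e)(T\wedge\tau)|^2\le C_T^2\delta^2,
\]
with $C_T$ independent of $\delta,\varepsilon,\Lambda$. Restricting to the event $\{\tau>T\}$, we obtain
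\[
\big(\E|e(T)|^2\big)^{1/2}\ge\frac1{\sqrt2\,|K|}-C_T\delta\ge\frac1{2|K|}
\]
when $\delta$ is small enough.

Finally, let $\eta_0$ be the initial integrator state of $U$, and replace $u$ by $u+k_i\eta_0$ in $f$ and $g$. The new plant produces the same error from $\eta(0)=0$. It has $u^*=-k_i\eta_0$ and $g(0,0,u^*)=0$, so $M=0$. The quantities $e(0)$, $\dot e(0)$ and $u^*$ do not depend on $T$. Since $T$ is arbitrary, \eqref{track} cannot hold with common $c_1$ and $\lambda$. \hfill$\square$

\section{Conclusions}
The tracking theorem of \cite{ZY} holds on a strictly larger gain region, on which the closed loop also contracts in mean square. Consider positive scalar gains and the class without a common upper bound on the input Jacobian. The threshold $b_*(k,N)$ is then exact for uniform contraction when $n\ge3$. When $n\ge5$, it is optimal for uniform tracking up to replacing $N$ by $N/\sqrt2$.

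We have not determined the exact region for tracking alone. We also make no necessity claim for non-scalar gains, for a prescribed $\bar b$, or for plants \eqref{sys} with $n\le2$. For $n=1$ and no noise, the region for regulation is known to be larger \cite{Z26,ZZG26}.

\section{Appendix}
\noindent\textbf{Proof of Proposition \ref{prop}.}
(i) Write $|K|=|K(\ii\omega)|$ and $a(\omega)=(1,\omega,|K|)$. Then
\[
|K|^2=k_i^2\omega^{-2}+k_p^2-2k_ik_d+k_d^2\omega^2,\qquad
|K|^2\Phi(\omega)=k_p\omega^2+Q(a(\omega)).
\]
As $\omega\to0$, $\Phi$ tends to $k_dN_3^2/2$, which is smaller than every value of $\Phi$. As $\omega\to\infty$, we have $\Phi(\omega)=\Phi(\infty)+c/\omega+O(\omega^{-2})$ with $c\ge L_1/k_d>0$. So $\Phi$ attains its supremum at some $\nu\in(0,\infty)$.

For given $p_1,p_2$, let
\[
H_\beta(\omega)=\beta|K|^2-(k_p+p_2)\omega^2-p_1
=\beta k_i^2\omega^{-2}+h\omega^2+\beta(k_p^2-2k_ik_d)-p_1 .
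\]
If $\beta,h>0$, the minimum of $H_\beta$ is attained and equals the second expression in \eqref{R2}. For admissible gains, \eqref{R1} thus gives $|K|^2(\ub-\Phi)\ge H_\beta>0$. This proves \eqref{freq}.

Conversely, assume \eqref{freq}. Write $Q(a)=\sum_{j,l}q_{jl}a_ja_l$ with $q_{jl}=q_{lj}\ge0$. Put $\hat a=a(\nu)$ and $p_j=\sum_lq_{jl}\hat a_l/\hat a_j$ for $j=1,2,3$. Then
\[
D(a):=\sum_jp_ja_j^2-Q(a)=\sum_{j<l}q_{jl}\hat a_j\hat a_l\Big(\frac{a_j}{\hat a_j}-\frac{a_l}{\hat a_l}\Big)^2\ge0 .
\]
So \eqref{R1} holds with $\beta=\ub-p_3$. For $\beta_*=b_*-p_3<\beta$, we have
\[
H_{\beta_*}(\omega)=|K|^2(b_*-\Phi(\omega))-D(a(\omega)).
\]
This is a difference of two smooth nonnegative functions that vanish at $\nu$. Hence $H_{\beta_*}$ and its derivative both vanish at $\nu$. The first fact gives $\beta_*>0$. The second gives
\[
\beta_*k_d^2-k_p-p_2=\beta_*k_i^2\nu^{-4}>0 .
\]
Thus $H_{\beta_*}$ is convex, and therefore nonnegative. It follows that $h>0$ and $H_\beta=H_{\beta_*}+(\beta-\beta_*)|K|^2>0$. This proves \eqref{R2}.

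(ii) Let $L=L_1+L_2$, $S=\|K_p\|+\|K_d\|$ and $\delta=L/(2S)$. Take $\beta=\ub-\delta$ and $p_j=LS/2+\|K_d\|N_j^2$. Condition \eqref{R1} follows from
\begin{align*}
a_3(L_1a_1+L_2a_2)&\le\delta a_3^2+\tfrac12LS(a_1^2+a_2^2),\\
\tfrac12(N_1a_1+N_2a_2)^2&\le N_1^2a_1^2+N_2^2a_2^2 .
\end{align*}
In each channel, $\delta k_p^2$ and $\delta k_d^2$ are at most $LS/2$. So \eqref{old} gives $\beta(k_p^2-2k_ik_d)>p_1$ and $\beta k_d^2-k_p>p_2$. These imply $\beta>0$ and \eqref{R2}. \hfill$\square$

\medskip\noindent\textbf{Proof of Lemma \ref{lem1}.}
It suffices to treat one channel and sum over the channels. We modify the form used in \cite{ZG22,ZY} by replacing $\ub$ with $\beta$ and adding a cross term:
\[
V=\beta k_ik_py_0^2+(2\beta k_ik_d-\rho)y_0y_1+(\beta k_pk_d-\tfrac12k_i)y_1^2+k_iy_0y_2+k_py_1y_2+\tfrac12k_dy_2^2 .
\]
Then $\partial V/\partial y_2=\bar y$, and the left side of \eqref{lyap} equals
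\[
-\big[\beta k_i^2y_0^2+\rho y_0y_2+hy_2^2\big]-\big[\beta(k_p^2-2k_ik_d)-p_1+\rho\big]y_1^2 .
\]
By \eqref{R2}, this is negative definite when $\rho>0$ is slightly smaller than $2k_i\sqrt{\beta h}$.

To prove positivity, write $V=\bar y^2/(2k_d)+V_0(y_0,y_1)$. Consider a solution of $k_d\ddot y_0+k_p\dot y_0+k_iy_0=0$, with $y_1=\dot y_0$ and $y_2=\ddot y_0$. It tends to zero and has $\bar y=0$. Along it, \eqref{lyap} gives $\dot V_0\le-\gamma_0|Y|^2$. Integrating over $[0,\infty)$ shows that $V_0$ is positive definite. Hence so is $V$. \hfill$\square$

\medskip\noindent\textbf{Proof of Lemma \ref{lem2}.}
(i) Take $V$ from Lemma \ref{lem1}. Its Hessian in $y_2$ is $K_d$. It\^o's formula and \eqref{bounds} give
\[
\mathcal LV\le y_1\cdot\nabla_{y_0}V+y_2\cdot\nabla_{y_1}V-\ub|\bar y|^2+Q(|y_1|,|y_2|,|\bar y|)+C\Delta|Y|+C\Delta^2 .
\]
By \eqref{R1}, \eqref{lyap} and Young's inequality, $\mathcal LV\le-\lambda V+C\Delta^2$ for some $\lambda>0$. Let $\tau_l$ be the first time at which $|Y|\ge l$. Then
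\[
\E\big[\ee^{\lambda(t\wedge\tau_l)}V(Y(t\wedge\tau_l))\big]\le V(Y(0))+C\Delta^2\ee^{\lambda t}/\lambda .
\]
This gives $\mathbf P(\tau_l\le t)=O(l^{-2})$, so there is no explosion. Fatou's lemma gives the estimate. For scalar gains, $V$ is a sum of $n$ copies of one form, so the constants do not depend on $n$.

(ii) Use $V=|y_0|^2+|y_1|^2+|\bar y|^2$, which is comparable to $|Y|^2$. The matrix $\theta$ enters $\mathcal LV$ only through $-2k_d\bar y^\top\theta\bar y\le0$. Hence $\mathcal LV\le C(V+\Delta^2)$ before $\tau$. Localization and Gronwall's inequality finish the proof. \hfill$\square$

\medskip\noindent\textbf{Proof of Lemma \ref{lem3}.}
Put $S_t=(-\mu t,\sigma B_t)$, $D=v-\pi_0v$ and $D^*=\sup_{t\le T}|D(t)|$. Variation of constants gives
\[
v(t)=\Big[\ee^{-\Lambda t}v(0)+\int_0^t\Lambda\ee^{-\Lambda(t-a)}\pi_0v(a)\,\dd a\Big]
+\Big[S_t-\int_0^t\Lambda\ee^{-\Lambda(t-a)}S_a\,\dd a\Big].
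\]
The first bracket belongs to $\mathcal W$ by convexity. So $|D(t)|$ is at most the norm of the second bracket. That bracket does not involve $\varepsilon$. Since $S$ is continuous and $S_0=0$, it tends to zero uniformly on $[0,T]$, almost surely, as $\Lambda\to\infty$. We can therefore choose $\Lambda=\Lambda(\varepsilon)$ so that $D^*/\varepsilon\to0$ in probability as $\varepsilon\to0$.

Because $\mathcal W$ is a convex cone, $D$ is orthogonal to $\pi_0v$ and lies in the polar cone. Thus $v\cdot D=|D|^2$ and $D_1\le-\varepsilon|D_2|$. For $\varepsilon\le1$, the latter gives $|D|\le-2D_1/\varepsilon$. By the first coordinate of \eqref{wedge}, for $t\le T\wedge\tau$,
\[
\Lambda\int_0^t|D|^2\dd a\le\frac{2D^*}\varepsilon\big(v_1(t)-R+\mu t\big)\le\frac{2D^*}\varepsilon(\delta+\mu T).
\]
On the same interval, $|v_2|\le\min\{\delta,\ \varepsilon(R+\delta)+D^*\}$.

Apply It\^o's formula to $|v|^2$ and use $\sigma^2=2\mu R$:
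\[
v_1(t)^2-R^2+2\mu\int_0^t(v_1-R)\,\dd a
=-v_2(t)^2-2\Lambda\int_0^t|D|^2\dd a+2\sigma\int_0^tv_2\,\dd B_a .
\]
The right side tends to zero in probability, uniformly on $[0,T\wedge\tau]$. For the stochastic integral, this follows from bounded convergence and Doob's inequality. Since $v_1+R\ge1$ on this interval, Gronwall's inequality shows that $v_1-R$ tends to zero in the same sense. Hence $\sup_{t\le T\wedge\tau}|v(t)-v(0)|\to0$ in probability. This supremum equals $\delta$ on $\{\tau\le T\}$, so $\mathbf P(\tau\le T)\to0$. \hfill$\square$

\end{document}
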